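\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Optimal Load of Balanced Cascaded Coded Distributed Computing to Order $1/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC) with $K$ nodes, every input file is mapped at exactly $r$ nodes and every output function is reduced at exactly $s$ nodes. The load of Li \emph{et al.} is optimal for their symmetric function assignment, but Zhang \emph{et al.} showed that a grouped assignment can beat it when $s$ divides $K$ and $r-1$. We determine how far such improvements can go for fixed $r,s\geq2$ and $K\to\infty$. Among all placements and assignments that load the nodes equally, with any numbers of files and functions and any one-round zero-error Shuffle code, the optimal load is
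\[
\frac{s}{r+s-1}\left[1-\frac{r-1}{K}\left(\frac1{r+s-2}+\frac{r-1}{r+s-1-d}\right)\right]+o\!\left(\frac1K\right),\qquad d=\gcd(r-1,s).
\]
Thus a saving of order $1/K$ over Li \emph{et al.} is possible exactly when $d>1$, and never when $r=s$. A smaller saving remains when $d=1$. It is positive whenever $2\leq r,s\leq K-2$, and for $s=2$ and fixed even $r\geq6$ its exact order is $K^{-r/(r-2)}$.
\end{abstract}

\section{Introduction}
A MapReduce job can spend much of its running time moving intermediate values (IVs) between computing nodes. Coded distributed computing (CDC), introduced by Li \emph{et al.} \cite{LMYA}, lowers this cost by mapping every file at $r$ of the $K$ nodes and using the repeated IVs as side information for coded multicasts. In the \emph{cascaded} setting, every output function is also reduced at $s>1$ nodes, so that the results are already replicated for a later job.

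Li \emph{et al.} found the optimal communication load $L_{\rm Li}$ when the functions are spread evenly over all $s$-subsets of the nodes. Later work used other assignments, mainly to reduce the numbers of files and functions \cite{JQ,WCJ,CWL,CLCEL,CLCEL2,ZWCW}.

\subsection{Research Motivation}
Changing the assignment can also lower the load. Woolsey \emph{et al.} \cite{WCJ} went below $L_{\rm Li}$ for $r=s=2$. Zhang \emph{et al.} \cite{ZWCW} assigned the functions to $K/s$ disjoint sets of $s$ nodes. When $s$ divides $K$ and $r-1$, they achieved
\begin{equation}\label{eq-Z}
L_{\rm Z}=\frac{s(K-r+1)}{K(r+s-1)},
\end{equation}
which is smaller than $L_{\rm Li}$ for many $r\neq s$. These results leave two questions.
\begin{itemize}
\item The converse in \cite{LMYA} fixes the assignment, and those in \cite{WCJ,ZWCW} fix the placement as well. How much can be saved when both are free?
\item The scheme in \cite{ZWCW} needs $s\mid r-1$. Does this condition come from the construction, or does the optimal load itself depend on the arithmetic of $r$ and $s$?
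\end{itemize}
For fixed $r,s$ and growing $K$, both $L_{\rm Li}$ and $L_{\rm Z}$ tend to $s/(r+s-1)$, and the saving in \cite{ZWCW} lies in the coefficient of $1/K$. We find the best possible coefficient.

\subsection{Contributions and Paper Organization}
All our results concern \emph{balanced} designs, in which the nodes map equally many files and reduce equally many functions. The numbers of files and functions and the length of an IV are unrestricted. Let $d=\gcd(r-1,s)$.
\begin{itemize}
\item For all fixed $r,s\geq2$, we determine the optimal load up to $o(1/K)$. The scheme extends that of \cite{ZWCW} to groups of size $d$. It needs no divisibility condition on $K$, so it also covers the case $K/s\notin\mathbb N$ left open there.
\item The main contribution is the matching converse, which holds for every balanced design and every one-round zero-error Shuffle code, linear or not. It shows that a design cannot keep groups of more than $d$ nodes together on a constant fraction of the files without losing a constant amount of load.
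\item When $d=1$, the saving over $L_{\rm Li}$ is therefore $o(1/K)$. For $s=2$ and fixed even $r\geq6$, we prove that it is $\Theta(K^{-r/(r-2)})$.
\item We show that $L_{\rm Li}$ can be strictly improved for every triple $(K,r,s)$ with $2\leq r,s\leq K-2$.
\end{itemize}

Section~\ref{sec-model} gives the model and two known lemmas, and Section~\ref{sec-main} states the results. Section~\ref{sec-example} works through an example. Section~\ref{sec-scheme} gives the general scheme, and Section~\ref{sec-conclusion} concludes. The converse and the other proofs are in the Appendices.

\subsection*{Notations}
We write $[K]=\{1,\ldots,K\}$ and $x(\J)=\sum_{i\in\J}x_i$. For a graph $G$, the subgraph induced on $\J$ is $G[\J]$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $r$ and $s$. Throughout, $r,s\geq2$ and
\[
u=r+s,\qquad \lambda=\frac{s}{u-1},\qquad d=\gcd(r-1,s).
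\]

\section{System Model}\label{sec-model}
We use the model of \cite{LMYA,ZWCW}, with $K$ nodes, $N$ files and $Q$ output functions. File $n$ is placed at a set $\D_n$ of $r$ nodes, and function $q$ is assigned to a set $\A_q$ of $s$ nodes. To each pair $(q,n)$ belongs an IV $v_{q,n}\in\{0,1\}^T$.

\textit{Map Phase}: Node $k$ computes and stores $\cI_k=\{v_{q,n}:q\in[Q],\ k\in\D_n\}$.

\textit{Shuffle Phase}: Node $k$ broadcasts a message $X_k$ of $l_k$ bits, which is an arbitrary function of $\cI_k$. The communication load is $L=\sum_kl_k/(NQT)$.

\textit{Reduce Phase}: From $X=(X_1,\ldots,X_K)$ and $\cI_k$, node $k$ must recover every $v_{q,n}$ with $k\in\A_q$, for all values of the IVs.

A placement and an assignment together form a \emph{design}. Choosing $q$ and $n$ independently and uniformly gives independent random sets $\A=\A_q$ and $\D=\D_n$. Any two laws with rational probabilities arise in this way for suitable $Q$ and $N$. The design is \emph{balanced} if
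\begin{equation}\label{eq-balance}
\Pr[k\in\A]=\frac sK,\qquad \Pr[k\in\D]=\frac rK\qquad\text{for all }k\in[K].
\end{equation}
The designs of \cite{LMYA,ZWCW} and the homogeneous design of \cite{WCJ} are balanced. Let $L^\star=L^\star(K,r,s)$ be the infimum of $L$ over all $N,Q,T$, all balanced designs and all Shuffle codes.

\begin{lemma}[{\cite[Lemma 1]{YLMA}, \cite[Theorem 1]{KNL}}]\label{lem-lb}
For every design and every Shuffle code,
\[
L\geq L_{\rm lb}:=\E\,\frac{|\A\setminus\D|}{|\A\cup\D|-1}.
\]
\end{lemma}

The load $L_{\rm Li}$ achieved in \cite{LMYA} equals $L_{\rm lb}$ for uniformly distributed $\A$ and $\D$. For $0\leq j\leq s$, put
\[
\psi(j)=\frac{r-1}{(u-1)(u-1-j)},\qquad f(j)=j\psi(j),\qquad c_j=s\big[\psi(1)+(r-1)\psi(j)\big].
\]
Then $\psi$ is increasing, $f$ is strictly convex, and $\frac{s-j}{u-1-j}=\lambda-f(j)$. A balanced design has $\E|\A\cap\D|=rs/K$, so
\begin{equation}\label{eq-Gamma}
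L_{\rm lb}=\lambda-\E f(|\A\cap\D|)=\lambda-\frac{c_1}K-\Gamma,
\end{equation}
where $\Gamma=\E\big[f(|\A\cap\D|)-|\A\cap\D|\,\psi(1)\big]=\Theta\big(\Pr[|\A\cap\D|\geq2]\big)$. In particular,
\begin{equation}\label{eq-Li}
L_{\rm Li}=\lambda-\frac{c_1}K-\Theta(K^{-2}).
\end{equation}

The \emph{support} of $v_{q,n}$ is $\A_q\cup\D_n$. The \emph{mass} of a set of IVs is its size divided by $NQ$. A \emph{class} is a set of IVs with a common support $\U$, so every node of $\U$ either stores or requests each of them. For $\J\subseteq\U$, let $w_\J$ be the mass of the IVs in the class that no node of $\J$ stores, and write $w_i=w_{\{i\}}$. Delivering a class is a cooperative data exchange problem.

\begin{lemma}[{\cite[Theorems 1 and 2]{CW}}]\label{lem-cde}
Suppose that rational numbers $x_i\geq0$, $i\in\U$, satisfy
\begin{equation}\label{eq-cut}
w_\J\leq x(\U\setminus\J)\qquad\text{for all nonempty }\J\subsetneq\U.
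\end{equation}
If $T$ is divisible by a suitable integer, then a one-round linear code in which node $i$ sends $x_iNQT$ bits delivers the whole class to all nodes of $\U$.
\end{lemma}

As in \cite{WW}, we use the rates
\begin{equation}\label{eq-rates}
x_i=\beta-w_i,\qquad\text{where }\ \beta=\frac1{|\U|-1}\sum_{i\in\U}w_i .
\end{equation}
Their sum is $\beta$, which is the contribution of the class to $L_{\rm lb}$. They satisfy \eqref{eq-cut} with equality when $|\J|=1$. We call the class \emph{tight} if they satisfy all of \eqref{eq-cut}. This includes $x_i\geq0$, by taking $\J=\U\setminus\{i\}$. A tight class can therefore be delivered at load $\beta$.

One case will be used repeatedly. Suppose that node $k$ stores the whole class and all other nodes of $\U$ miss the same mass $w$. Then $x_k=w$, the other rates are zero, and the class is tight. We say that \emph{$k$ serves the class}.

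\section{Main Results}\label{sec-main}
Our first result is proved in Section~\ref{sec-scheme}.

\begin{theorem}[Achievable Scheme]\label{th-ach}
For fixed $r,s\geq2$ and $K\to\infty$ through all integers,
\[
L^\star\leq\lambda-\frac{c_d}K+O(K^{-2}),\qquad
c_d=\frac{s(r-1)}{r+s-1}\left(\frac1{r+s-2}+\frac{r-1}{r+s-1-d}\right).
\]
\end{theorem}

The matching converse is proved in Appendix~\ref{app-converse}. Its error term uses
\begin{equation}\label{eq-kappa}
m_1=\left\lfloor\frac s{d+1}\right\rfloor,\qquad m_2=\left\lfloor\frac{r-1}{d+1}\right\rfloor,\qquad \kappa=\max\{2,\ m_1+m_2-1\}.
\end{equation}

\begin{theorem}[Converse Bound]\label{th-conv}
For fixed $r,s\geq2$, every balanced design and every Shuffle code satisfy
\[
L\geq\lambda-\frac{c_d}K-O\big(K^{-1-1/(\kappa+2)}\big).
\]
If $d=1$, the error term can be replaced by $O(K^{-1-1/\kappa})$.
\end{theorem}

Together with \eqref{eq-Li}, the two theorems give the largest possible saving.

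\begin{corollary}\label{cor-gain}
For fixed $r,s\geq2$,
\[
\lim_{K\to\infty}K\,(L_{\rm Li}-L^\star)=\frac{s(r-1)^2(d-1)}{(u-1)(u-2)(u-1-d)}.
\]
The limit is positive if and only if $r-1$ and $s$ have a common factor greater than one.
\end{corollary}

The fractional exponent in Theorem~\ref{th-conv} cannot be avoided. For $s=2$ and even $r\geq6$ we have $d=1$ and $\kappa=(r-2)/2$, and Appendix~\ref{app-frac} shows that the error term is attained.

\begin{theorem}[Fractional Order of the Saving]\label{th-frac}
For $s=2$ and every fixed even $r\geq6$, as $K\to\infty$,
\[
L_{\rm Li}-L^\star=\Theta\big(K^{-r/(r-2)}\big).
\]
\end{theorem}

The last result holds for finite $K$ and is proved in Appendix~\ref{app-strict}.

\begin{theorem}[Strict Improvement]\label{th-strict}
If $2\leq r,s\leq K-2$, then $L^\star<L_{\rm Li}$.
\end{theorem}

\subsection{Performance Analysis}
We compare these results with the closest earlier work, for fixed $r$ and $s$.
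\begin{itemize}
\item For $r=s$ and $r\mid K$, the scheme of \cite{WCJ} has load $\frac12-\frac12(\frac rK)^r+\frac1{4r-2}(1-\frac rK)^r=\lambda-c_1/K+O(K^{-2})$. Since $d=1$, Theorem~\ref{th-conv} shows that both it and the scheme of \cite{LMYA} are optimal to order $1/K$ among balanced designs.
\item The scheme of \cite{ZWCW} has $d=s$. Its coefficient of $1/K$ in \eqref{eq-Z} is $s(r-1)/(u-1)$, while the optimum is $c_s=s(r-1)/(u-2)$. For its parameters our design is the same as theirs, and only the Shuffle code changes. Hence their placement and assignment are optimal to order $1/K$.
\item Lemma~\ref{lem-lb} applies to every design and gives $L^\star\geq\lambda-rs\,\psi(\min\{r,s\})/K$. It cannot give more when $\max\{r,s\}$ divides $K$. Indeed, split the nodes into groups of that size, and draw each of $\A,\D$ uniformly from the subsets lying in one group. Then $L_{\rm lb}$ has exactly this value. Theorem~\ref{th-conv} improves its coefficient for all $r,s\geq2$.
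\item In \cite{WW}, conditions on each class are shown to be sufficient for attaining Lemma~\ref{lem-lb}. Our converse needs the other direction: a code that nearly attains Lemma~\ref{lem-lb} forces \eqref{eq-cut} to nearly hold on supports of size $u$.
\end{itemize}
We optimize only the load. Unlike the codes of \cite{CWL,ZWCW}, ours are in general neither binary nor one-shot.

\subsection{Numerical Evaluations}
Table~\ref{tab-c} lists the coefficient $c$ in $\lambda-c/K+o(1/K)$ for $s=6$. A larger $c$ means a smaller load. The optimal coefficient exceeds that of \cite{LMYA} at $r=4$ and $5$, equals it at $r=6$, and exceeds it again at $r=7$.

\begin{table}[ht]
\centering
\caption{The coefficient of $1/K$ for $s=6$}\label{tab-c}
\begin{tabular}{|l|c|c|c|c|}\hline
$(r,d)$ & $(4,3)$ & $(5,2)$ & $(6,1)$ & $(7,6)$\\ \hline
Scheme in \cite{LMYA} & $1$ & $4/3$ & $18/11$ & $21/11$\\
Scheme in \cite{WCJ} & -- & -- & $18/11$ & --\\
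Scheme in \cite{ZWCW} & -- & -- & -- & $3$\\
Optimum $c_d$ & $5/4$ & $22/15$ & $18/11$ & $36/11$\\
Bound from Lemma~\ref{lem-lb} & $8/5$ & $12/5$ & $36/11$ & $7/2$\\ \hline
\end{tabular}
\end{table}

\section{An Illustrative Example}\label{sec-example}
Let $(K,r,s)=(8,3,4)$. Here $s\nmid r-1$ and $d=2$. We form the groups $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$.

\textit{1) Data Placement}: A file is placed at one whole group and at one further node, called its \emph{sender}. Taking one file for each choice gives $N=24$.

\textit{2) Output Functions Assignment}: One function is assigned to each union of two groups, so $Q=6$.

\textit{3) Shuffle Strategy}: The $144$ IVs are of four kinds, according to $\A\cap\D$.
\begin{itemize}
\item The intersection is empty. A sender and the other three groups give a class of three IVs. Each group stores one of them, so the sender broadcasts two XORs. There are $8$ such classes.
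\item The intersection is a group. A sender and two other groups give a class of two IVs, delivered by one XOR. There are $24$ such classes.
\item The intersection is the sender. Three groups give a class of $12$ IVs. One node misses $6$ of them, two nodes jointly miss at most $4$, three nodes at most $2$, and larger sets none. By Lemma~\ref{lem-cde}, it suffices that each of the six nodes sends $6T/5$ bits. There are $4$ such classes.
\item The intersection is all of $\D$. Two groups give a class of four IVs, and each node misses a different one. Each node sends $T/3$ bits. There are $6$ such classes.
\end{itemize}
The load is
\[
L=\frac1{144}\left(8\cdot2+24\cdot1+4\cdot\frac{36}5+6\cdot\frac43\right)=\frac8{15}<\frac{19}{35}=L_{\rm Li}.
\]
IVs of the last kind have mass $O(K^{-2})$ for large $K$, so the general scheme sends them uncoded.

\section{Proof of Theorem~\ref{th-ach}}\label{sec-scheme}
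For $d=1$ the claim follows from \eqref{eq-Li}. Let $d\geq2$, and put $s'=s/d$, $r'=(r-1)/d$ and $\Lambda=\lfloor K/d\rfloor$. Split the nodes into $\Lambda-1$ \emph{ordinary} groups of size $d$ and a last group of size $d+e$, where $0\leq e<d$.

A \emph{block} is a $d$-subset of a group. An ordinary group is a single block of weight $1$. Each block of the last group has weight $1/\binom{d+e-1}{d-1}$. Thus the blocks containing any given node have total weight $1$.

\subsection{Data Placement}
We place a file at several blocks and one extra node, as is done in \cite{ZWCW} for $d=s$. A \emph{file label} consists of a sender $k$ and a set of $r'$ blocks, taken from $r'+1$ distinct groups. Files with this label are placed at these $1+r'd=r$ nodes. The fraction of files with a given label is proportional to the product of its block weights.

\subsection{Output Functions Assignment}
A \emph{function label} is a set of $s'$ blocks from distinct groups. Functions with this label are assigned to these $s$ nodes. Their fraction is again proportional to the product of the block weights.

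If $e=0$, the design is balanced by symmetry. Otherwise it needs a small correction, which we make at the end.

\subsection{Shuffle Phase and Reduce Phase}
A function label and a file label \emph{collide} in a group if both use that group. The pairs that collide in two or more groups have mass $O(K^{-2})$. So do the colliding pairs in which either label uses the last group. The IVs of all these pairs are sent uncoded. The other IVs have three types.

\begin{itemize}
\item \textit{Type I: no collision.} Fix the sender $k$ and the set of all $r'+s'$ blocks. The ways of giving $s'$ of these blocks to the function have equal mass and form a class. Every node of its support other than $k$ misses the fraction $s'/(r'+s')=\lambda$. So $k$ serves the class at load $\lambda$ per unit mass.

\item \textit{Type II: one collision, in a block of the file.} Fix $k$ and the $r'+s'-1$ blocks involved. By symmetry among these blocks, each of their nodes misses the fraction $(s'-1)/(r'+s'-1)$ of the class. So $k$ serves the class at load $\frac{s-d}{u-1-d}=\lambda-f(d)$ per unit mass.

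\item \textit{Type III: one collision, in the sender's group.} Fix the $r'+s'$ groups involved, whose union $\U$ has $u-1$ nodes. Normalize the mass of this class to $1$. For a random member, $\A$ is a uniformly random union of $s'$ of the groups, $k$ is uniform in $\A$, and the nodes missing the IV are $\A\setminus\{k\}$. Hence $w_i=\frac{s-1}{u-1}$, and \eqref{eq-rates} gives $x_i=\frac{s-1}{(u-1)(u-2)}$. If $1\leq|\J|=j\leq s$, then
\[
w_\J\leq\lambda\cdot\frac{s-j}s=\frac{s-1}{u-1}\left(1-\frac{j-1}{s-1}\right)\leq\frac{s-1}{u-1}\left(1-\frac{j-1}{u-2}\right)=x(\U\setminus\J).
\]
For larger $\J$ we have $w_\J=0$. So the class is tight, with load $\frac{s-1}{u-2}=\lambda-f(1)$ per unit mass.
\end{itemize}
By Lemma~\ref{lem-cde}, every node recovers all the IVs it requests.

\subsection{Communication Load}
Type II has mass $r's'/\Lambda+O(K^{-2})$, and Type III has mass $s'/\Lambda+O(K^{-2})$. Therefore
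\[
L=\lambda-\frac{s(r-1)}{dK}f(d)-\frac sKf(1)+O(K^{-2})=\lambda-\frac{c_d}K+O(K^{-2}).
\]

It remains to balance the design. For every node, the function labels containing it have total weight $(1+O(1/K))\Lambda^{s'-1}/(s'-1)!$. Hence $\Pr[k\in\A]=s/K+O(K^{-2})$. These probabilities sum to $s$ and are equal outside the last group, so
\[
\sum_k\big|\Pr[k\in\A]-s/K\big|=O(K^{-2}).
\]
Suppose that node $i$ has an excess and node $j$ has a deficit. The fraction of functions assigned to $i$ but not to $j$ is at least $\Pr[i\in\A]-\Pr[j\in\A]$. We may thus move functions from $i$ to $j$ until one of the two nodes is balanced, enlarging $Q$ if needed. Repeating this balances the assignment and changes an $O(K^{-2})$ fraction of the functions.

The same argument applies to the files, since the file labels containing a node have total weight $(1+O(1/K))\big(\Lambda^{r'}/r'!+K\Lambda^{r'-1}/(r'-1)!\big)$. We run the code above with every IV of a changed file or function replaced by zero, and send those IVs uncoded. This adds $O(K^{-2})$ to the load and proves Theorem~\ref{th-ach}.

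\section{Conclusion}\label{sec-conclusion}
For fixed $r,s\geq2$, we determined the optimal load of balanced cascaded CDC to order $1/K$. Grouping as in \cite{ZWCW} is optimal to this order once the group size is taken to be $\gcd(r-1,s)$, so the dependence on divisibility is a property of the optimal load itself. When the gcd is $1$, we found the exact order of the remaining saving for $s=2$ and even $r\geq6$. We have not determined this order for the other coprime pairs, including $r=s$. The asymptotic results also do not cover $r$ and $s$ that grow with $K$.

\appendices
\section{Proof of Theorem~\ref{th-conv}}\label{app-converse}
Fix a balanced design and a Shuffle code, and put $\delta=L-L_{\rm lb}\geq0$. By \eqref{eq-Gamma}, a saving over $L_{\rm Li}$ requires pairs of nodes that often occur together. We first show that a small $\delta$ forces the cut conditions \eqref{eq-cut} to nearly hold. These conditions give a polynomial equation that rules out more than $d$ nodes staying together. We then insert this restriction into \eqref{eq-Gamma}.

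\subsection{Approximate Cut Conditions}
For a set $\U$ of $u$ nodes, let $\V^\U$ be the class of all IVs with support $\U$, and let $\pi(\U)$ be its mass. For this class,
\[
w_\J(\U)=\Pr[\A\cup\D=\U,\ \J\subseteq\A],\qquad x_i(\U)=\lambda\pi(\U)-w_i(\U),
\]
and the rates sum to $\lambda\pi(\U)$. We omit the argument $\U$ when it is fixed. Define
\[
\Delta(\U)=\max_{\emptyset\neq\J\subseteq\U}\big(w_\J-x(\U\setminus\J)\big)\geq0 .
\]
In this appendix, sums over $\U$ run over sets of size $u$.

\begin{lemma}\label{lem-local}
We have $\sum_\U\Delta(\U)=O(\delta)$.
\end{lemma}

\begin{proof}
Let the IVs be independent and uniform, and divide all entropies by $NQT$. Then the entropy of a set of IVs is its mass, and $H(X)\leq L$. Write $a\approx b$ for $|a-b|=O(\delta)$.

We use two facts about an arbitrary random variable $Y$ and sets $\B,\Z$ of IVs.
\begin{itemize}
\item[(F1)] Adding IVs outside $\B$ to $\Z$ cannot decrease $I(Y;\B|\Z)$.
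\item[(F2)] If $\B_1,\B_2,\ldots\subseteq\B$ and no IV lies in more than $m$ of them, then $\sum_jI(Y;\B_j|\Z)\leq m\,I(Y;\B|\Z)$.
\end{itemize}
The first holds because $H(\B|\Z)$ does not change. The second is a form of Shearer's inequality \cite{CGFS}. It follows by expanding every term with the chain rule in one fixed order of the IVs and applying (F1).

Let $\cE_i$ be the set of IVs whose support contains $i$, and let $\cE_\cS=\bigcup_{i\in\cS}\cE_i$. Correct decoding means that $\cE_i$ is a function of $(X,\cI_i)$.

\textit{Step 1: Global estimates.} Let $0<p\leq1$, and let $\cS$ contain each node independently with probability $1-p$. Let $\V_\ell$ and $\V_{>\ell}$ be the sets of IVs whose supports have size $\ell$ and size greater than $\ell$. For $0\leq\ell\leq u$, define the following polynomials in $p$:
\begin{align*}
g_\ell&=\E_\cS\,H(X|\cE_\cS,\V_{>\ell}),\qquad
M_\ell=\sum_i\E_\cS\,I(X;\cI_i|\cE_\cS,\V_{>\ell}),\\
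\beta_\ell&=\sum_{j=r}^{\ell}\frac{j-r}{j-1}H(\V_j)\,p^j,\qquad \epsilon_\ell=g_\ell-\beta_\ell .
\end{align*}
Since $X_i$ is a function of $\cI_i$,
\begin{equation}\label{eq-sandwich}
g_\ell\leq\sum_i\E_\cS\,H(X_i|\cE_\cS,\V_{>\ell})\leq M_\ell .
\end{equation}
Differentiating the product measure, as in Russo's formula \cite{Russo}, gives
\begin{equation}\label{eq-russo}
p\,g_\ell'=\sum_i\E_\cS\,I(X;\cE_i|\cE_\cS,\V_{>\ell}).
\end{equation}
By correct decoding, $I(X;\cE_i|\Z)=I(X;\cI_i|\Z)+H(\cE_i|\cI_i,\Z)$. An IV in $\V_j$ is requested by $j-r$ nodes and lies outside $\cE_\cS$ with probability $p^j$. So \eqref{eq-russo} becomes $p\,g_\ell'=M_\ell+p\beta_\ell'-\beta_\ell$, and
\begin{equation}\label{eq-ode}
p\,\epsilon_\ell'=M_\ell-\beta_\ell\geq\epsilon_\ell .
\end{equation}
Thus $\epsilon_\ell/p$ is nondecreasing. Since $g_\ell\geq0$ and $\beta_\ell=O(p^2)$ as $p\to0$, we get $\epsilon_\ell\geq0$. Moreover, $\epsilon_u(p)\leq\epsilon_u(1)=H(X)-L_{\rm lb}\leq\delta$.

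Next we separate the support sizes. The chain rule, (F1) and (F2) give
\[
\sum_iI(X;\cE_i|\cE_\cS,\V_{>\ell})\leq\sum_{j=1}^{\ell}\sum_iI(X;\cE_i\cap\V_j|\cE_\cS,\V_{>j})\leq\sum_{j=1}^{\ell}j\,I(X;\V_j|\cE_\cS,\V_{>j}).
\]
Hence $p\,g_\ell'\leq\sum_{j=1}^\ell j(g_j-g_{j-1})$. The same relation holds with equality for $\beta_\ell$. Subtracting it and using \eqref{eq-ode}, we obtain
\[
0\leq M_\ell-\beta_\ell\leq\ell\epsilon_\ell-\sum_{j<\ell}\epsilon_j .
\]
For $\ell=u$ this gives $M_u\approx\beta_u$ and $\epsilon_{u-1}\leq u\delta$. For $\ell=u-1$ it then gives $M_{u-1}\approx\beta_{u-1}$. So for $\ell\in\{u-1,u\}$, all three quantities in \eqref{eq-sandwich} are $\approx\beta_\ell$.

Put $\V=\V_u$ and $\bar\beta=\lambda H(\V)$, so that $\beta_u-\beta_{u-1}=\bar\beta p^u$. Let $X_{<i}=(X_1,\ldots,X_{i-1})$. We claim that
\begin{align}
\E_\cS\,I(X;\V|\cE_\cS)&\approx\bar\beta p^u,\label{eq-G1}\\
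\sum_i\E_\cS\,I(X_i;\cI_i\cap\V|\cE_\cS)&\approx\bar\beta p^u,\label{eq-G2}\\
\sum_i\E_\cS\,I(X;\cI_i\cap\V|\cE_\cS)&\approx\bar\beta p^u,\label{eq-G3}\\
\sum_i\E_\cS\,I(X_{<i};\cI_i\cap\V|\cE_\cS)&\approx0.\label{eq-G4}
\end{align}
The left side of \eqref{eq-G1} is $g_u-g_{u-1}$. The information term in \eqref{eq-G2} equals $H(X_i|\cE_\cS)-H(X_i|\cE_\cS,\V)$, because $X_i$ depends only on $\cI_i$. So \eqref{eq-G2} follows from \eqref{eq-sandwich}. The term in \eqref{eq-G3} exceeds the term in \eqref{eq-G2} by
\[
I(X;\cI_i\cap\V|X_i,\cE_\cS)\leq I(X;\cI_i|\cE_\cS)-H(X_i|\cE_\cS),
\]
and the expectations of these bounds sum to at most $M_u-g_u\approx0$. Finally,
\[
I(X_{<i};\cI_i|\cE_\cS)\leq I(X;\cI_i|\cE_\cS)-H(X_i|X_{<i},\cE_\cS),
\]
so the left side of \eqref{eq-G4} is also at most $M_u-g_u$.

\textit{Step 2: Passing to single supports.} From now on let $p=1/2$, so that $\cS$ is uniform. For $\B\subseteq\V$, write $\B^\U=\B\cap\V^\U$. We claim that for every $Y$,
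\begin{equation}\label{eq-split}
I(Y;\B)-(2^u-1)\,\E_\cS I(Y;\B|\cE_\cS)\leq\sum_\U\E_\cS I(Y;\B^\U|\cE_\cS)\leq\E_\cS I(Y;\B|\cE_\cS).
\end{equation}
The right inequality is (F2). For the left one, let $\B_\J$ consist of the IVs in $\B$ whose support contains $\J$. Fix $\cS$, partition $\B$ by the intersection $\J$ of the support with $\cS$, and list the parts by nonincreasing $|\J|$. The part indexed by $\J$ is $\B_\J\setminus\cE_{\cS\setminus\J}$, and all earlier parts lie in $\cE_{\cS\setminus\J}$. The chain rule and (F1) give
\[
I(Y;\B)\leq\sum_{\J\subseteq\cS}I(Y;\B_\J|\cE_{\cS\setminus\J}).
\]
The sets $\cS$ and $\cS\setminus\J$ are equally likely. Averaging therefore gives $I(Y;\B)\leq\sum_{\J\subseteq[K]}\E_\cS I(Y;\B_\J|\cE_\cS)$. The terms with $|\J|=u$ form the middle of \eqref{eq-split}, and those with $|\J|>u$ vanish. Each IV of $\B$ lies in $2^u-1$ sets $\B_\J$ with $|\J|<u$, so (F2) bounds the remaining terms and proves \eqref{eq-split}.

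For fixed $\U$, let $I_\U$ and $H_\U$ denote information and entropy conditioned on $\cE_\cS$, averaged over the sets $\cS$ disjoint from $\U$. If $\cS$ meets $\U$, then $\V^\U\subseteq\cE_\cS$. So the middle of \eqref{eq-split} equals $2^{-u}\sum_\U I_\U(Y;\B^\U)$. Put $\cI_i^\U=\cI_i\cap\V^\U$, which is empty for $i\notin\U$. Inserting \eqref{eq-G1}--\eqref{eq-G4} at $p=1$ and $p=1/2$ into \eqref{eq-split} gives
\begin{gather}
\sum_\U I_\U(X;\V^\U)\approx\sum_{\U,i}I_\U(X_i;\cI_i^\U)\approx\sum_{\U,i}I_\U(X;\cI_i^\U)\approx\bar\beta,\label{eq-L1}\\
\sum_{\U,i}I_\U(X_{<i};\cI_i^\U)\approx0.\label{eq-L2}
\end{gather}

\textit{Step 3: The cuts.} For each $\U$ and $i\in\U$, put
\[
y_i=I_\U(X_i;\cI_i^\U|X_{<i}),\qquad e_i=H_\U(\V^\U|X,\cI_i^\U),\qquad z=I_\U(X;\V^\U)+\sum_{i\in\U}e_i .
\]
We have $e_i=w_i-I_\U(X;\V^\U)+I_\U(X;\cI_i^\U)$ and $\sum_\U\sum_{i\in\U}w_i=(u-1)\bar\beta$. By \eqref{eq-L1}, the sum of all the $e_i$ is $\approx(u-1)\bar\beta-u\bar\beta+\bar\beta=0$. Also $y_i\geq I_\U(X_i;\cI_i^\U)-I_\U(X_{<i};\cI_i^\U)$. With \eqref{eq-L1} and \eqref{eq-L2}, this gives
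\begin{equation}\label{eq-zy}
\sum_\U z\approx\bar\beta,\qquad \sum_\U y(\U)\geq\bar\beta-O(\delta).
\end{equation}

For nonempty $\J\subseteq\U$, let $\cI_\J^\U=\bigcup_{i\in\J}\cI_i^\U$. The chain rule over $X_1,\ldots,X_K$ gives $I_\U(X;\cI_\J^\U)\geq y(\J)$. Hence
\[
I_\U(X;\V^\U)=I_\U(X;\cI_\J^\U)+w_\J-H_\U(\V^\U|X,\cI_\J^\U)\geq y(\J)+w_\J-\sum_{i\in\U}e_i .
\]
That is, the slack $\rho_\J=z-y(\J)-w_\J$ is nonnegative. Put $R(\U)=\rho_\U+\sum_{i\in\U}\rho_{\{i\}}$. Since $w_\U=0$, \eqref{eq-zy} gives
\[
\sum_\U R(\U)\leq(u+1)\bar\beta-2\bar\beta-(u-1)\bar\beta+O(\delta)=O(\delta).
\]
For each $\U$ we have $\sum_i\rho_{\{i\}}-\rho_\U=(u-1)(z-\lambda\pi)$, so $z=\lambda\pi+O(R(\U))$. Then $y_i=z-w_i-\rho_{\{i\}}=x_i+O(R(\U))$. Now $\rho_\J\geq0$ implies $w_\J\leq\lambda\pi-x(\J)+O(R(\U))$. Thus $\Delta(\U)=O(R(\U))$, and the lemma follows.
\end{proof}

\subsection{The Size of a Group}
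The next lemma contains the arithmetic. We will apply it to a graph that joins nodes which often store the same file.

\begin{lemma}\label{lem-comp}
Let $K\geq2rs$, and let $G$ be a graph on $[K]$ with $|G|$ edges. Let $\chi(\J)$ be the number of components of $G[\J]$ with more than $d$ vertices. Put
\[
\alpha_0=\Pr\big[G[\D]\text{ has no isolated vertex}\big],\qquad \alpha=\Pr[\chi(\A)\geq1]+\Pr[\chi(\D)\geq1].
\]
Then
\[
\alpha_0=O\!\left(\delta+\frac{|G|}{K^2}\right),\qquad \alpha^{\kappa+1}=O\!\left(\delta+\frac{|G|}{K^2}+\frac\alpha K\right).
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the probability that an edge joins a node of $\A$ to a node of $\D$. By independence and \eqref{eq-balance}, $\sigma\leq2rs|G|/K^2$.

Call $i\in\U$ \emph{attached} if it has a neighbor $j\in\U$. The choices $\J=\U\setminus\{i\}$ and $\J=\{i,j\}$ in the definition of $\Delta$ give
\[
-\Delta(\U)\leq x_i\leq\Delta(\U)+w_j-w_{\{i,j\}}.
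\]
Here $w_j-w_{\{i,j\}}=\Pr[\A\cup\D=\U,\ j\in\A,\ i\in\D]$. By Lemma~\ref{lem-local},
\begin{equation}\label{eq-attached}
\sum_\U\ \sum_{i\text{ attached in }\U}|x_i(\U)|=O(\delta+\sigma).
\end{equation}

Let $\D_0\subset\U$ be an $r$-set such that $G[\D_0]$ has no isolated vertex. All its nodes are attached, and the choice $\J=\U\setminus\D_0$ gives
\[
\Pr[\D=\D_0,\ \A=\U\setminus\D_0]\leq x(\D_0)+\Delta(\U).
\]
Sum over $\U$ and $\D_0$. Since $\Pr[\A\cap\D=\emptyset\,|\,\D]\geq1-rs/K\geq1/2$, we obtain $\alpha_0=O(\delta+\sigma)$.

For the second bound, note that $\chi(\A)\leq m_1$, and that $\chi(\D)\leq m_2$ whenever $G[\D]$ has an isolated vertex. Define
\[
a_i=\Pr[\chi(\A)=i],\qquad b_j=\Pr[\min\{\chi(\D),m_2\}=j],\qquad F_k=\sum_{i+j=k}(\lambda k-i)\,a_ib_j .
\]
For every $\U$, choose one node from each component of $G[\U]$ with more than $d$ vertices. The chosen nodes form a set $\mathcal R(\U)$ and are attached. For $1\leq k\leq m_1+m_2$,
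\[
\sum_{\U:\,\chi(\U)=k}\ \sum_{i\in\mathcal R(\U)}x_i(\U)=\E\Big[\mathbf 1\{\A\cap\D=\emptyset,\ \chi(\A\cup\D)=k\}\big(\lambda k-|\A\cap\mathcal R(\A\cup\D)|\big)\Big].
\]
If $\A$ and $\D$ are disjoint and no edge joins them, then $\chi(\A\cup\D)=\chi(\A)+\chi(\D)$ and $|\A\cap\mathcal R(\A\cup\D)|=\chi(\A)$. By \eqref{eq-balance}, the probability that they intersect and $\chi(\A)+\chi(\D)\geq1$ is at most $\alpha rs/K$. So the expectation above differs from $F_k$ by $O(\sigma+\alpha_0+\alpha/K)$. By \eqref{eq-attached},
\begin{equation}\label{eq-Fk}
|F_k|=O(\delta+\sigma+\alpha/K).
\end{equation}

We now determine when all the $F_k$ vanish. Let $a(\xi)=\sum_ia_i\xi^i$ and $b(\xi)=\sum_jb_j\xi^j$ be any nonzero real polynomials of degrees at most $m_1$ and $m_2$. Then
\[
\sum_kF_k\xi^k=\frac{\xi}{u-1}\big(s\,ab'-(r-1)\,a'b\big).
\]
If this is zero, then $a^{r-1}/b^s$ is constant. At any complex point, the orders of vanishing $\mu$ of $a$ and $\nu$ of $b$ then satisfy $(r-1)\mu=s\nu$, so $s/d$ divides $\mu$. But $\mu\leq m_1<s/d$. Hence $\mu=\nu=0$ everywhere, and both polynomials are constant.

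To make this quantitative, return to the probabilities $a_i,b_j$. Let $\tau\in[0,1]$ be the least number with $a_i\leq\tau^i$ and $b_j\leq\tau^j$ for all $i,j\geq1$. Then $\alpha\leq(m_1+m_2)\tau+\alpha_0$. If $\tau=0$, we are done. Otherwise put $\hat a_i=a_i/\tau^i$ and $\hat b_j=b_j/\tau^j$. These two vectors have entries in $[0,1]$, each has sum at least $1$, and some entry of positive index equals $1$.

The pairs of vectors with these three properties form a compact set that depends only on $r$ and $s$. By the preceding argument, the corresponding quantities $\hat F_k$ have no common zero on this set. Hence $\sum_k|\hat F_k|=\Omega(1)$. Since $F_k=\tau^k\hat F_k$ and $k\leq m_1+m_2\leq\kappa+1$, we get $\tau^{\kappa+1}=O(\sum_k|F_k|)$. Finally, $\alpha^{\kappa+1}=O(\tau^{\kappa+1}+\alpha_0)$, so \eqref{eq-Fk} completes the proof.
\end{proof}

\subsection{The Bound on the Load}
Since $c_d\geq c_1$, we may assume that $L\leq\lambda-c_1/K$. We may also assume that $K\geq2rs$. By \eqref{eq-Gamma}, $\delta\leq\Gamma=O(1/K)$. For $0<\eta\leq r$, let $G_\eta$ join distinct nodes $i,j$ when $\Pr[\{i,j\}\subseteq\D]>\eta/K$. Counting the edges inside $\D$ gives
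\begin{equation}\label{eq-edges}
|G_\eta|\cdot\frac\eta K\leq\binom r2\Pr[\D\text{ contains an edge of }G_\eta].
\end{equation}

\textit{General $d$.} Take $\eta=K^{-1/(\kappa+2)}$. Then $|G_\eta|/K^2=O(1/(\eta K))=O(\eta^{\kappa+1})$, and Lemma~\ref{lem-comp} gives $\alpha_0+\alpha=O(\eta)$. So with probability $1-O(\eta)$, the graph $G_\eta[\D]$ has an isolated vertex and no component with more than $d$ vertices.

The probability that $\A\cap\D$ contains two nonadjacent nodes is at most
\[
\sum_{\{i,j\}}\Pr[\{i,j\}\subseteq\A]\cdot\frac\eta K=\binom s2\frac\eta K .
\]
For $i\in\D$, let $h_i(\D)$ be the smaller of $s$ and the size of the component of $i$ in $G_\eta[\D]$. Outside the event just bounded, $|\A\cap\D|\leq h_i(\D)$ for every $i\in\A\cap\D$. By independence and \eqref{eq-balance},
\begin{align*}
\E f(|\A\cap\D|)=\E\sum_{i\in\A\cap\D}\psi(|\A\cap\D|)
&\leq\frac sK\,\E\sum_{i\in\D}\psi(h_i(\D))+O\!\left(\frac\eta K\right)\\
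&\leq\frac sK\big[\psi(1)+(r-1)\psi(d)\big]+O\!\left(\frac\eta K\right).
\end{align*}
Lemma~\ref{lem-lb} and \eqref{eq-Gamma} now give the first claim of Theorem~\ref{th-conv}.

\textit{The case $d=1$.} Here $\chi(\J)\geq1$ exactly when $\J$ contains an edge. Write $\alpha_\eta$ for the value of $\alpha$ for $G_\eta$. Lemma~\ref{lem-comp} and \eqref{eq-edges} give $\alpha_\eta^{\kappa+1}=O(\Gamma+\alpha_\eta/(\eta K))$. Hence, uniformly for $0<\eta\leq r$,
\[
\alpha_\eta=O\big(\Gamma^{1/(\kappa+1)}+(\eta K)^{-1/\kappa}\big).
\]
Since $\Pr[\{i,j\}\subseteq\D]\leq r/K$,
\begin{align*}
\Pr[|\A\cap\D|\geq2]&\leq\sum_{\{i,j\}}\Pr[\{i,j\}\subseteq\A]\,\Pr[\{i,j\}\subseteq\D]\\
&=\frac1K\int_0^r\sum_{\{i,j\}\in G_\eta}\Pr[\{i,j\}\subseteq\A]\,{\rm d}\eta\ \leq\ \frac1K\binom s2\int_0^r\alpha_\eta\,{\rm d}\eta .
\end{align*}
The function $\eta^{-1/\kappa}$ is integrable on $(0,r]$ because $\kappa\geq2$. Therefore
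\[
\Gamma=O\big(K^{-1}\Gamma^{1/(\kappa+1)}+K^{-1-1/\kappa}\big).
\]
Whichever of the two terms is larger, it follows that $\Gamma=O(K^{-1-1/\kappa})$. Since $L\geq\lambda-c_1/K-\Gamma$, Theorem~\ref{th-conv} is proved.

\section{Proof of Theorem~\ref{th-frac}}\label{app-frac}
Here $s=2$ and $r=2\kappa+2$, so $r/(r-2)=1+1/\kappa$. The upper bound on $L_{\rm Li}-L^\star$ follows from Theorem~\ref{th-conv} and \eqref{eq-Li}. For the lower bound, we pair up a small fraction $\gamma$ of the nodes. The design below saves order $\gamma/K$ in $L_{\rm lb}$, while its main loss has order $\gamma^{\kappa+1}$.

Fix a rational $\eta\in(0,1)$, depending only on $r$, with $(1-\eta)^{r+1}>r/(r+1)$. Let $\varepsilon>0$ be a constant to be chosen last. For large $K$, the implied constants below do not depend on $\varepsilon$. Choose $P=\lceil\varepsilon K^{1-1/\kappa}\rceil$ disjoint pairs of nodes, called \emph{couples}, and put $\gamma=2P/K$. Then $P\to\infty$ and $\gamma\to0$. Let $\omega_i=1-\eta$ for coupled nodes and $\omega_i=1$ for the others. Put
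\[
W=\sum_i\omega_i,\qquad t=\eta(W-2+\eta)=(1+o(1))\,\eta K .
\]
As before, functions and files receive labels in proportion to weights.

\textit{1) Output Functions Assignment}: Every pair $\{i,j\}$ has an \emph{unmarked} label of weight $\omega_i\omega_j$. Every couple also has a \emph{marked} label of weight $t$. The labels containing an uncoupled node have total weight $W-1$. For a coupled node the total is $(1-\eta)(W-1+\eta)+t=W-1$. So the assignment is balanced.

\textit{2) Data Placement}: A file label consists of a sender $k$, a set of $j\leq\kappa$ marked couples, and a set of $r-1-2j$ unmarked nodes, all disjoint. The sender and the unmarked nodes may belong to couples. The weight of the label is
\[
\zeta_k\cdot\frac{t^j}{\prod_{l=1}^j(r-2l)}\prod_{i\text{ unmarked}}\omega_i ,
\]
where $\zeta_k=\zeta$ for coupled $k$ and $\zeta_k=1$ otherwise. Uniformly for $\zeta\in[1/2,2]$, the labels with $j$ marks have total weight
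\[
(1+o(1))\,K\cdot\frac{P^j}{j!}\cdot\frac{K^{r-1-2j}}{(r-1-2j)!}\cdot\frac{t^j}{\prod_{l=1}^j(r-2l)} .
\]
So a file has $j$ marks with probability $O(\gamma^j)$, and one mark with probability $(1+o(1))(r-1)\eta\gamma/2$. It has a mark and a further coupled node with probability $O(\gamma^2)$.

Given that there is no mark, the sender is coupled with probability $(\zeta+o(1))\gamma$, and the expected number of coupled unmarked nodes is $(r-1)(1-\eta+o(1))\gamma$. Hence the expected number of coupled nodes in $\D$ is $(\zeta+r-1+o(1))\gamma$. By continuity, it equals $r\gamma$ for some $\zeta=1+o(1)$. After clearing denominators this equation is linear in $\zeta$, so $\zeta$ can be taken rational. By symmetry, the placement is then balanced.

\textit{3) Shuffle Strategy}: IVs with $\A\subseteq\D$ need no transmission. We treat the other two cases in turn.

Suppose that $\A\cap\D=\emptyset$. Form a class by fixing the sender $k$, the other $r+1$ nodes, and the set of $h$ couples marked in either label. The function is one of these couples or any two of the $r+1-2h$ unmarked nodes. If $1\leq h\leq\kappa$, a choice of the first kind has exactly $r-2h$ times the mass of a choice of the second kind. A marked node lies in one choice of the first kind, and an unmarked node lies in $r-2h$ choices of the second. So all nodes other than $k$ miss the same mass, and $k$ serves the class. The same is true for $h=0$. The classes with $h=\kappa+1$ have total mass $O(\gamma^{\kappa+1})$ and are sent uncoded.

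Suppose that $|\A\cap\D|=1$. The support $\U$ has $r+1$ nodes, and each IV is missed by exactly one of them. By \eqref{eq-rates}, such a class is tight if no node misses more than a fraction $1/r$ of it. For each $\U$, form one class from the label pairs with no mark. For each couple $\mathcal C\subset\U$, form another from the label pairs with exactly one mark in total, placed on $\mathcal C$.

First replace all the factors $\omega_i$ and $\zeta_k$ by $1$. In the class without marks, all nodes then miss the same weight, by symmetry. In the class of $\mathcal C$, node $i$ misses the IVs with $\D=\U\setminus\{i\}$, and there are two cases.
\begin{itemize}
\item If $i\in\mathcal C$, the function is the marked couple and there are $r$ choices of sender. The weight is $rt$.
\item If $i\notin\mathcal C$, the file carries the mark. There are $r$ choices of function and $r-2$ choices of sender. The weight is $r(r-2)\cdot t/(r-2)=rt$.
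\end{itemize}
So in both classes each node misses the fraction $1/(r+1)$. Restoring the factors multiplies every weight by a number between $(1-\eta)^{r+1}-o(1)$ and $1+o(1)$. By the choice of $\eta$, each node then misses less than the fraction $1/r$ for large $K$. These classes are therefore tight.

The remaining label pairs with $|\A\cap\D|=1$ have at least two marks. In each of them the file has a mark and a further coupled node. By \eqref{eq-balance}, their mass is $O(\gamma^2/K)$, and we send them uncoded.

\textit{4) Communication Load}: A given marked function label has probability $2t/(K(W-1))=\Omega(1/K)$, and a file has a mark with probability $\Omega(\gamma)$. Hence $\Pr[\A\subseteq\D]=\Omega(\gamma/K)$ and $\Gamma=\Omega(\gamma/K)$. By \eqref{eq-Gamma}, there are constants $C_1,C_2>0$, depending only on $r$, such that for large $K$
\[
L\leq\lambda-\frac{c_1}K-C_1\frac\gamma K+C_2\left(\gamma^{\kappa+1}+\frac{\gamma^2}K\right).
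\]
We have $\gamma^\kappa=(1+o(1))(2\varepsilon)^\kappa/K$. Choosing $\varepsilon$ with $C_2(2\varepsilon)^\kappa<C_1/2$ gives $L\leq\lambda-c_1/K-\Omega(K^{-1-1/\kappa})$. Since $\kappa\geq2$, this last term dominates the $K^{-2}$ term in \eqref{eq-Li}, and Theorem~\ref{th-frac} follows.

\section{Proof of Theorem~\ref{th-strict}}\label{app-strict}
We perturb the design of \cite{LMYA}. For $\J\subseteq[K]$, let
\[
\theta(\J)=\big(\mathbf 1\{1\in\J\}-\mathbf 1\{2\in\J\}\big)\big(\mathbf 1\{3\in\J\}-\mathbf 1\{4\in\J\}\big).
\]
For a small rational $\varepsilon>0$, multiply the uniform laws of $\A$ and $\D$ by $1+\varepsilon\theta(\A)$ and $1+\varepsilon\theta(\D)$. The function $\theta$ changes sign under each of the transpositions $(1\,2)$ and $(3\,4)$, and every node is fixed by one of them. So the new laws are probability laws and satisfy \eqref{eq-balance}.

Take as a class all IVs with a given support $\U$. Let $|\U|=\ell=r+a$. If $a=0$, nothing is requested, so let $a\geq1$. At $\varepsilon=0$, with the mass normalized to $1$, we have $x_i=\frac a{\ell(\ell-1)}>0$. If $2\leq|\J|=j\leq a$, then $a<\ell-1$ gives
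\[
w_\J=\frac a\ell\prod_{i=1}^{j-1}\frac{a-i}{\ell-i}<\frac a\ell\prod_{i=1}^{j-1}\frac{\ell-1-i}{\ell-i}=\frac{a(\ell-j)}{\ell(\ell-1)}=x(\U\setminus\J).
\]
If $a<j<\ell$, then $w_\J=0<x(\U\setminus\J)$. So every condition in \eqref{eq-cut} with $|\J|\geq2$ is strict, and those with $|\J|=1$ hold automatically. All classes therefore remain tight for small $\varepsilon$, and the perturbed design achieves its own $L_{\rm lb}$.

Let $\E_0$ denote expectation under the uniform laws. Under these laws, the conditional mean of $f(|\A\cap\D|)$ given either set is constant. The terms linear in $\varepsilon$ thus vanish, and \eqref{eq-Gamma} gives
\[
L_{\rm Li}-L_{\rm lb}=\varepsilon^2\,\E_0\big[\theta(\A)\theta(\D)f(|\A\cap\D|)\big].
\]
The product $\theta(\A)\theta(\D)$ is nonzero exactly when each of $\A,\D$ contains exactly one node of $\{1,2\}$ and exactly one of $\{3,4\}$. This event has positive probability because $2\leq r,s\leq K-2$. Condition on it and on the parts of $\A,\D$ outside $\{1,2,3,4\}$, and let $j$ be the size of the intersection of those parts. The conditional expectation is
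\[
\tfrac14\big(f(j+2)-2f(j+1)+f(j)\big),
\]
which is positive because $f$ is strictly convex. Hence $L^\star<L_{\rm Li}$.

\end{document}
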